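# How Fine a Price Grid Can a Budget Learn? A Threshold for Non-stochastic Budgeted Online Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer with budget $B$ posts prices to $n$ sellers for at most $T$ rounds. Costs and values are arbitrary, costs are never seen, and a value is seen only after a purchase. Liu et al. (2025) introduced this model, together with the benchmark of the best fixed price per seller on a grid of $K$ prices. We ask how fine the grid can be before this benchmark stops being learnable. We find a threshold at $B/n\approx\min\{K,\sqrt{T\ln K}\}$, locate it up to a factor $\ln T$, and determine the optimal approximation ratio exactly on both sides. Let $\rho=v_{max}/v_{min}$ be the value range and $c_{min}$ the minimum cost, with $\rho/c_{min}\ge e$. Above the threshold, the ratio is $1/(1+\ln(\rho/c_{min}))$. Below it, the ratio is $1/(\rho(1+\ln(1/c_{min})))$, which one random price attains without learning. Our policy, Quantile Pricing (QP), attains the first ratio with regret $O((n^2TB\ln K)^{1/3}+n\ln K)$, so it can handle exponentially fine grids. Its learning rule also improves the known bandit regret for first-price auctions with unknown valuations.

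## 1 Introduction

A requester who recruits crowd workers, or an advertiser who buys placements, must often name a price before knowing what the item is worth. In the model of Liu et al. (2025), such a buyer has a budget and faces sellers whose costs and values change arbitrarily. Their policy, GAP, discretizes the price range and tries to learn the best fixed grid price for each seller. It relies on monotone feedback: a seller who accepts a price would accept any higher one.

In that work, the granularity of the grid is a tuning parameter. But it also determines how strong the benchmark is. If valuable items cost $p$ and many poor items cost $p+\epsilon$, then price $p$ buys only the valuable ones, while price $p+\epsilon$ wastes the budget. This raises our question: *how fine a grid can a given budget learn, and what can the buyer guarantee when the grid is finer?*

**Our Challenges.** First, as the example shows, rounding to a coarser grid can destroy the benchmark. Second, the usual estimator for graph feedback divides by the probability that an outcome is observed, and here that probability depends on the hidden cost. Third, every observed value must be paid for. The horizon may be much longer than the budget, so regret that is sublinear in $T$ need not be useful.

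### Main Contributions

Write $\rho=v_{max}/v_{min}$ and
$$\alpha^*=\frac1{1+\ln(\rho/c_{min})},\qquad \alpha_0=\frac1{\rho\,(1+\ln(1/c_{min}))}.$$

1. **Two reference ratios.** A random fixed price earns a fraction $\alpha_0$ of the benchmark, and no policy can guarantee more than $\alpha^*$ (Theorems 1 and 2).
2. **Regret with logarithmic dependence on the grid.** If $\rho/c_{min}\ge e$, QP has $\alpha^*$-regret $O((n^2TB\ln K)^{1/3}+n\ln K)$ without knowing $T$. Together with a variant for coarse grids, it attains $\alpha^*$ whenever $B/n\gg\min\{K\ln T,\sqrt{T\ln K}\}$ (Theorem 3).
3. **A nearly matching threshold.** If $B/n\ll\min\{K,\sqrt{T\ln K/\ln T}\}$, no policy beats $\alpha_0$, even if it sees each cost before making its offer (Theorem 4).
4. **Other feedback models.** If the values of rejected items are also revealed, the threshold drops to $B/n\asymp\ln K$. For adversarial first-price auctions with bandit feedback and $K$ bids, we obtain regret $O(T^{2/3}\ln^{1/3}K)$.

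Thus learning either makes the loss factor logarithmic in $\rho$ or gives no worst-case benefit. For the ranges simulated by Liu et al. ($c_{min}=0.1$, $\rho=10$), the two ratios are about $0.178$ and $0.030$.

### Related Work

**Procurement Pricing.** Budgeted posted pricing has mostly been studied under stochastic or random-order arrivals (Badanidiyuru, Kleinberg, and Singer 2012; Singla and Krause 2013; Charalampopoulos, Fotakis, and Tolias 2026). For adversarial items that are visible before the decision, logarithmic ratios are classical (El-Yaniv et al. 2001; Zhou, Chakrabarty, and Lukose 2008). We borrow the exponential threshold and the random closing time from this literature. Theorem 1 adapts the randomized static pricing of Sun et al. (2024).

**Budgeted Bandits.** Rangi, Franceschetti, and Tran-Thanh (2019) treat adversarial arms whose every pull consumes budget, which excludes rejected offers. Immorlica et al. (2019) and Kesselheim and Singla (2020) obtain $O(\log T)$ ratios by running a no-regret learner on Lagrangian payoffs. We use that approach too. When prices are treated as their arms, the additive terms are polynomial in $K$.

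**Comparison with Existing Works.** Logarithmic dependence on the bid resolution is known in auctions where the competing bid is observed (Weed, Perchet, and Rigollet 2016; Feng, Podimata, and Syrgkanis 2018; Cesa-Bianchi et al. 2024). When it is hidden, Cesa-Bianchi et al. use a $K$-armed bandit with regret $O(\sqrt{KT})$. In general, unobserved feedback graphs need not help against an adversary (Cohen, Hazan, and Koren 2016).

The closest technique is that of Okoroafor et al. (2023), who estimate an empirical distribution by querying equally spaced quantiles of exponential weights. We use quantile queries to earn reward, and we space them quadratically so that the error can be charged to purchases. Our lower bound draws on the unbalanced trees used for apple tasting (Helmbold, Littlestone, and Long 2000; Raman et al. 2024).

## 2 Preliminaries

**Non-stochastic Pricing Bandits.** In round $t$, seller $i$ holds an item with cost $c_t^i\in[c_{min},1]$ and value $v_t^i\in[v_{min},v_{max}]$, where $0<c_{min}<1$ and $v_{min}>0$. The input is fixed in advance and has at most $T\ge2$ rounds. Its actual length is not announced.

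The buyer offers each seller a price $e_t^i\in[c_{min},1]$ or skips that seller, which we encode as price $0$. Let $x_t^i(p)=\mathbb I\{c_t^i\le p\}$. The buyer pays $e_t^ix_t^i(e_t^i)$ and receives $v_t^ix_t^i(e_t^i)$. Total payments may never exceed $B$. The expected reward of a policy $\mathcal A$ is $G(\mathcal A)$, and $\mathcal A^*$ denotes the offline optimum.

**Semi-bandit Feedback.** The buyer sees which offers were accepted and the values of the purchased items.

**The Objective.** Let $A$ consist of $K\ge2$ equally spaced prices from $c_{min}$ to $1$, and let $A_0=A\cup\{0\}$. A fixed-price policy posts one vector in $A^n$ through the last round in which its cumulative payment is at most $B$. If the budget stops it, it has paid more than $B-n$. Let $F\le G(\mathcal A^*)$ be the best reward of such a policy. Our $\alpha$-regret is
$$\mathcal R_\alpha=\sup_{\text{inputs}}\big(\alpha F-G(\mathcal A)\big).$$
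We abbreviate
$$\theta=\rho/c_{min},\qquad H=v_{max}/c_{min},\qquad N=B/c_{min},\qquad L=\ln(K+1).$$
A policy buys at most $N$ items, and each unit of payment yields value between $v_{min}$ and $H=\theta v_{min}$.

**Large Markets.** In asymptotic statements, $c_{min},v_{min},v_{max}$ are fixed, and $(n,B,T,K)$ runs through a sequence with
$$b:=B/n\to\infty,\qquad T/b\to\infty,\qquad K\to\infty .$$
A ratio $\alpha$ is *attainable* if some sequence of policies has $\mathcal R_\alpha\le o(B)$.

## 3 Best Fixed-Price Policy in Hindsight

We first show that the optimal ratio lies between $\alpha_0$ and $\alpha^*$.

**Theorem 1.** *A policy that posts one random price to all sellers has expected reward at least $\alpha_0(1-n/B)\,G(\mathcal A^*)$. Hence $\alpha_0$ is attainable.*

*Proof.* We may assume $B>n$. Choose $p=1$ with probability $\rho\alpha_0$, and spread the remaining probability over $[c_{min},1)$ with density $\rho\alpha_0/p$. Post $p$ while at least $n$ units of budget remain.

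Let $O$ be the set of items bought by $\mathcal A^*$, and let $M(p)$ count those of cost at most $p$. Price $p$ buys at least $(1-n/B)\min\{M(p),B/p\}$ items. Since $G(\mathcal A^*)\le v_{max}|O|$, it suffices to show
$$\min\{|O|,B\}+\int_{c_{min}}^1\min\{M(p),B/p\}\frac{dp}p\ \ge\ |O|.$$
This is clear if $|O|\le B$. Otherwise, let $q=\sup\{p\in[c_{min},1]:pM(p)\le B\}$. The first term and the integral over $(q,1]$ sum to $B/q$. The remaining integral is at least
$$\frac1q\int_{c_{min}}^qM(p)\,dp=\frac1q\sum_{j\in O}(q-c_j)^+\ge|O|-\frac Bq .\qquad\square$$

Both impossibility results below use the following lemma.

**Lemma 1.** *Consider a random input with stages $0,\dots,D$, and let $z_h=z_0\zeta^h$ with $z_0>0$ and $\zeta>1$. Suppose that, for some $f,\xi\ge0$ and every $h$:*

*(a) the input cut after stage $h$ has $F\ge fz_hB$;*

*(b) on the uncut input, every policy's expected reward in stage $h$ is at most $\xi$ plus $z_h$ times its expected payment in that stage.*

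*Then every policy has*
$$\mathcal R_\alpha\ge z_0B\big[\alpha f\,(1+D(1-1/\zeta))-1\big]-(D+1)\xi .$$

*Proof.* Cut the input after an independent stage $J\le D$ with $\Pr(J\ge h)=\zeta^{-h}$. Until the cut, the policy acts as on the uncut input. Since $\zeta^{-h}z_h=z_0$, its expected reward is at most $z_0B+(D+1)\xi$. Moreover,
$$\mathbb Ez_J=z_0+\sum_{h=1}^D\zeta^{-h}(z_h-z_{h-1})=z_0\big(1+D(1-1/\zeta)\big).$$
Now apply (a), and bound the worst case below by the average. $\square$

For fixed $D\ge1$, put $\kappa=c_{min}^{-1/(D+1)}$ and define the price bands $I_h=(\kappa^{-h-1},\kappa^{-h})$ for $0\le h\le D$. Each band contains at least $K'=\Theta(K)$ grid prices.

**Theorem 2.** *No $\alpha>\alpha^*$ is attainable, even if each item's cost and value are shown before the offer.*

*Proof.* Stage $h$ has $\lceil N/n\rceil$ rounds, so the input eventually fits within $T$ rounds. All items in stage $h$ have the same cost $a_h\in A\cap I_h$ and the value $v_{min}\rho^{h/D}$.

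Take $z_h=v_{min}\rho^{h/D}\kappa^{h+1}$, so that $\zeta=\kappa\rho^{1/D}$. Condition (b) holds with $\xi=0$. The price $a_h$ is rejected before stage $h$ and spends at least $B-n$ during it, so (a) holds with $f=(1-n/B)/\kappa$.

As $D\to\infty$, we have $\kappa\to1$ and $D(1-1/\zeta)\to\ln\theta$. For $\alpha>\alpha^*$, a large fixed $D$ therefore gives $\mathcal R_\alpha=\Omega(B)$. $\square$

## 4 The Non-stochastic Pricing Bandit

### Feedback

Our policy assigns a shadow price $\lambda_t\in[v_{min},H]$ to the budget and runs one learner per seller. Omitting the seller's index, the learner's *surplus* from price $p$ is
$$g_t(p)=u_t(p)-y_t(p),\qquad u_t(p)=\frac{v_tx_t(p)}H,\qquad y_t(p)=\frac{\lambda_t\,p\,x_t(p)}H .$$
The surplus need not be monotone or continuous. However, $u_t$ and $y_t$ are nondecreasing, lie in $[0,1]$, vanish at rejected prices, and are both observed at the offered price. In particular,
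$$g_t(p)\le u_t(q')-y_t(q)\qquad\text{whenever }q\le p\le q'. \tag{1}$$
Two prices thus give an optimistic estimate for all prices between them, however many there are.

### The QP Policy

Set $m_t=\lceil(tN/(nL^2))^{1/6}\rceil$ and $\eta_t=1/(2m_t^2)$. In round $t$, write $m=m_t$. Each learner performs three steps.

**Price Selection.** Form the distribution
$$P_t(p)\propto\exp\Big(\eta_t\sum_{t'<t}\hat g_{t'}(p)\Big),\qquad p\in A_0 .$$
Tile $[0,1]$ by closed intervals $W(p)$ of lengths $P_t(p)$, in decreasing order of price. For $0\le j\le m$, let $q_j$ be the highest price whose interval contains $(j/m)^2$. For $1\le j\le m$, define the cell
$$C_j=\big((j-1)^2/m^2,\ j^2/m^2\big),\qquad w_j=|C_j|=(2j-1)/m^2 .$$
Draw cell $j$ with probability $w_j$ and toss a fair coin. Offer $e_t=q_{j-1}$ on heads and $e_t=q_j$ on tails.

**Feedback Observation.** On heads, record $Z=2u_t(e_t)/w_j$. On tails, record $Z=-2y_t(e_t)/w_j$.

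**Estimation Update.** Set $\hat g_t(p)=Z\,|W(p)\cap C_j|/P_t(p)$ for all $p\in A_0$.

Let $S_t$ be the total payment through round $t$, with $S_0=0$.

> **Algorithm 1: The Quantile Pricing (QP) Policy**
>
> **Input:** $B,n,A,c_{min},v_{min},v_{max}$.
>
> 1. With probability $\alpha^*$, offer price $1$ to everyone while at least $n$ units of budget remain, and then stop.
> 2. Otherwise, in each round $t$ with $S_{t-1}<B-n$, set $\lambda_t=v_{min}\theta^{S_{t-1}/(B-n)}$ and run the three steps for every seller.

The first branch covers the first $v_{min}B$ units of the benchmark's reward. The second branch covers the excess.

### Regret Analysis

**Upper Bound of Regret.** For coarse grids, we also allow the three steps to be replaced by the log-barrier learner of Foster et al. (2016), which is specified in the proof of Lemma 3.

**Theorem 3.** *Let $\theta\ge e$. QP satisfies*
$$\mathcal R_{\alpha^*}\le H\big(12\,(n^2TNL)^{1/3}+6nL\big).$$
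*With log-barrier learners, it satisfies $\mathcal R_{\alpha^*}=O\big(H(\sqrt{nKN\ln T}+nK\ln T)\big)$.*

We begin with one learner in one round. Let $\mathbb E_t$ denote expectation given the past.

**Lemma 2.** *Let $a_t=\mathbb E_t\,x_t(e_t)$. For every $p$, we have $|\eta_t\hat g_t(p)|\le1$ and $\mathbb E_t\,\hat g_t(p)\ge g_t(p)$. Moreover,*
$$\mathbb E_t\big[\langle P_t,\hat g_t\rangle+\eta_t\langle P_t,\hat g_t^2\rangle-g_t(e_t)\big]\le6\sqrt{a_t}/m_t .$$

*Proof.* Drop the index $t$. The first claim follows from $|Z|\le2m^2$. Next,
$$\mathbb E\,\hat g(p)=\sum_j\frac{|W(p)\cap C_j|}{P(p)}\big(u(q_{j-1})-y(q_j)\big).$$
The coefficients sum to one, and a positive coefficient implies $q_j\le p\le q_{j-1}$. So (1) gives the second claim.

Let $r$ be the number of indices $j\in\{0,\dots,m-1\}$ for which $q_j$ would be accepted. If $r=0$, the expression to be bounded is zero, so assume $r\ge1$. Both endpoint prices of each cell $j>r$ are rejected.

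For the drawn cell $j$, we have $\langle P,\hat g\rangle=w_jZ$. Hence $\langle P,\hat g\rangle-g(e)$ equals $(u+y)(q_{j-1})$ on heads and $-(u+y)(q_j)$ on tails. Its expectation is
$$\frac12\sum_{j\le r}w_j\big[(u+y)(q_{j-1})-(u+y)(q_j)\big]\le w_r\le\frac{2r}{m^2},$$
because the brackets are nonnegative and sum to at most $2$.

Also $\langle P,\hat g^2\rangle\le w_jZ^2$, so
$$\eta\,\mathbb E\langle P,\hat g^2\rangle\le2\eta\sum_{j\le r}\big(u(q_{j-1})^2+y(q_j)^2\big)\le\frac{2r}{m^2}.$$
Finally, heads on a cell $j\le r$ produces a purchase, so $a\ge r^2/(2m^2)$. The total is at most $4r/m^2\le6\sqrt a/m$. $\square$

Consider the second branch of Algorithm 1. Let $\tau$ be a random round, no later than its last active round, such that the event $\{t\le\tau\}$ is determined before round $t$. For a fixed $\boldsymbol p\in A_0^n$, define
$$\mathrm{Reg}(\boldsymbol p,\tau)=\mathbb E\sum_{t\le\tau}\sum_i\big(g_t^i(p_i)-g_t^i(e_t^i)\big).$$

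**Lemma 3.** *Let $X=(n^2TNL)^{1/3}$ and $Y=n(K+1)\ln T$. Quantile learners have $\mathrm{Reg}(\boldsymbol p,\tau)\le12X+4nL$. Log-barrier learners have $\mathrm{Reg}(\boldsymbol p,\tau)\le2\sqrt{YN}+2Y+2n$.*

*Proof.* For a quantile learner, let
$$\Phi_t(\eta)=\frac1\eta\ln\Big(\frac1{K+1}\sum_p\exp\big(\eta\textstyle\sum_{t'\le t}\hat g_{t'}(p)\big)\Big).$$
By the power mean inequality, this is nondecreasing in $\eta$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\Phi_t(\eta_t)\le\Phi_{t-1}(\eta_t)+\langle P_t,\hat g_t\rangle+\eta_t\langle P_t,\hat g_t^2\rangle .$$
The rates $\eta_t$ are nonincreasing and $\Phi_0=0$, so these inequalities telescope. Also $\Phi_\tau(\eta_\tau)\ge\sum_{t\le\tau}\hat g_t(p)-2m_T^2L$.

Take expectations, apply Lemma 2, and sum over sellers. At most $N$ items are bought, so $\mathbb E\sum_{t\le\tau}\sum_ia_t^i\le N$. By Cauchy–Schwarz,
$$\mathrm{Reg}(\boldsymbol p,\tau)\le2nLm_T^2+6\Big(Nn\sum_{t\le T}m_t^{-2}\Big)^{1/2}.$$
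The first term is at most $4X+4nL$. Since $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, the second is at most $6\sqrt{3/2}\,X\le8X$.

For the log-barrier learner, put
$$\psi(z)=z-1-\ln z,\qquad \Psi(\pi,P)=\sum_p\psi\big(\pi(p)/P(p)\big),\qquad \eta=\min\{\tfrac12,\sqrt{Y/N}\}.$$
The learner starts with uniform $P_1$, offers $e_t\sim P_t$, and sets $\hat g_t(p)=g_t(p)\mathbb I\{p=e_t\}/P_t(p)$. It takes $P_{t+1}$ to be the distribution maximizing $\eta\langle P,\hat g_t\rangle-\Psi(P,P_t)$.

By first-order optimality, $\eta\hat g_t-1/P_t+1/P_{t+1}$ is constant across prices. Hence, for every distribution $\pi$ with full support,
$$\eta\langle\pi-P_t,\hat g_t\rangle=\Psi(\pi,P_t)-\Psi(\pi,P_{t+1})+\big[\eta\langle P_{t+1}-P_t,\hat g_t\rangle-\Psi(P_{t+1},P_t)\big].$$
With $\gamma=\eta g_t(e_t)\in[-\frac12,\frac12]$, the bracket is at most
$$\sup_{z>0}\{\gamma(z-1)-\psi(z)\}=-\gamma-\ln(1-\gamma)\le\gamma^2\le\eta^2x_t(e_t).$$
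Take $\pi=(1-1/T)\delta_{p_i}+P_1/T$. Then $\Psi(\pi,P_1)\le(K+1)\ln T$, and replacing $p_i$ by $\pi$ changes the total surplus by at most $2$. The estimates are unbiased, so summing gives $\mathrm{Reg}(\boldsymbol p,\tau)\le Y/\eta+\eta N+2n$. This implies the claim. $\square$

The last lemma converts surplus into reward. Let $\boldsymbol p^*$ be a best fixed-price vector and let $t^*$ be its last round.

**Lemma 4.** *Let $\theta\ge e$ and $B>n$, and let $\tau$ be the last round $t\le t^*$ with $S_{t-1}<B-n$. If $\mathrm{Reg}(\boldsymbol p^*,\tau)$ and $\mathrm{Reg}(\boldsymbol 0,\tau)$ are at most $R\ge0$, then Algorithm 1 has expected reward at least $\alpha^*F-H(R+2n)$.*

*Proof.* The first branch either buys every item or spends more than $B-n$. Its reward therefore satisfies
$$G_1\ge\min\{F,v_{min}B\}-nH. \tag{2}$$

For the second branch, put $\ell=\ln\theta\ge1$, $\Delta_t=S_t-S_{t-1}$, and $\Lambda_t=v_{min}\theta^{\min\{1,S_t/(B-n)\}}$. Thus $\lambda_t=\Lambda_{t-1}$. The reward through round $\tau$ is exactly
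$$\sum_{t\le\tau}\lambda_t\Delta_t+H\sum_{t\le\tau}\sum_ig_t^i(e_t^i). \tag{3}$$

We have $\Lambda_t-\Lambda_{t-1}\le\Lambda_t\ln(\Lambda_t/\Lambda_{t-1})\le\ell\Lambda_t\Delta_t/(B-n)$. Together with $\Delta_t\le n$, this gives $\lambda_t\Delta_t\ge(B/\ell-2n)(\Lambda_t-\Lambda_{t-1})$. Hence
$$\sum_{t\le\tau}\lambda_t\Delta_t\ge\frac B\ell(\Lambda_\tau-v_{min})-2nH. \tag{4}$$

Let $F_\tau$ and $B_\tau$ be the benchmark's reward and payment through round $\tau$. Then
$$H\sum_{t\le\tau}\sum_ig_t^i(p_i^*)\ge F_\tau-\Lambda_\tau B_\tau\ge F-\Lambda_\tau B. \tag{5}$$
The last inequality is immediate if $\tau=t^*$. If $\tau<t^*$, it holds because $\Lambda_\tau=H$ and $F-F_\tau\le H(B-B_\tau)$.

Now average the regret bounds for $\boldsymbol p^*$ and $\boldsymbol 0$ with weights $1/\ell$ and $1-1/\ell$. The vector $\boldsymbol 0$ has zero surplus. By (5), the second term of (3) therefore has expectation at least $(F-B\,\mathbb E\Lambda_\tau)/\ell-R$. Adding (4) cancels $\Lambda_\tau$. Since rewards are nonnegative, the second branch has expected reward
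$$G_2\ge\frac{(F-v_{min}B)^+}{\ell}-H(R+2n). \tag{6}$$
The branches have probabilities $\alpha^*$ and $\ell\alpha^*$, so (2) and (6) prove the lemma. $\square$

*Proof of Theorem 3.* If $B\le n$, then $F\le nH$ and there is nothing to prove. Otherwise combine Lemmas 3 and 4, using $L\ge1$. $\square$

**Lower Bound of Regret.** A fine grid lets one fixed price select many short blocks of valuable items. We show that a buyer with a small budget cannot afford to find these blocks.

**Theorem 4.** *If $b=o\big(\min\{K,\sqrt{T\ln K/\ln T}\}\big)$, then no $\alpha>\alpha_0$ is attainable. This holds even if each cost is shown before the offer.*

*Proof.* Fix $D$ and use the bands $I_h$ of Section 3. Let $\beta=N/n$. We will choose integers $k\ge2$ and $1\le d\le\lceil\beta\rceil$ such that
$$k^d\le K',\qquad 2(D+1)k\beta\le T,\qquad dk/\beta\to\infty. \tag{7}$$
Put $s=\lceil\beta/d\rceil$, so that $\beta\le ds\le2\beta$.

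*The input.* Each stage has $d$ epochs, and each epoch has $k$ blocks of $s$ rounds. By (7), the total length is at most $T$. At the start of stage $h$, give each seller a list of $k^d$ candidate prices from $A\cap I_h$. Then, independently for each seller and epoch:

- Split the current candidates into $k$ equal consecutive groups, numbered from highest to lowest, and draw $U$ uniformly from $\{1,\dots,k\}$.
- In block $j\le U$, set the cost to the lowest price of group $j$. In later blocks, set it to $1$.
- Set the value to $v_{max}$ in block $U$ and to $v_{min}$ in all other blocks.
- Keep group $U$ as the new candidate list.

*The benchmark.* One candidate per seller survives stage $h$. It is rejected in all earlier stages, and within stage $h$ it is accepted exactly in that seller's valuable blocks. Over all sellers, these blocks hold $nds\ge N$ items. So the vector of survivors spends at least $B-n$ and earns at least $v_{max}\kappa^h(B-n)$. Condition (a) of Lemma 1 thus holds with
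$$z_h=v_{min}\kappa^{h+1},\qquad\zeta=\kappa,\qquad f=\rho(1-n/B)/\kappa .$$

*The buyer.* Consider one seller in one epoch. Fix the policy's coins and all draws other than this $U$. Define a reference run in which, for every $j\le k$, this seller's block $j$ has value $v_{min}$ and cost equal to the lowest price of group $j$. Let $\mathcal J$ be the set of blocks in which the reference run buys from this seller.

The true run agrees with the reference run until it first buys from this seller in block $U$, or until that block ends. Therefore it buys in the valuable block with probability $|\mathcal J|/k$. It also buys in every block $j\in\mathcal J$ with $j\le U$. Its expected number of purchases from this seller in this epoch is thus at least
$$\sum_{j\in\mathcal J}\frac{k-j+1}k\ge\frac k2\Big(\frac{|\mathcal J|}k\Big)^2 .$$
Now remove the conditioning, and let $\nu$ be the expected number of these purchases. By Jensen's inequality, the policy buys in the valuable block with probability at most $\sqrt{2\nu/k}$.

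A stage has $nd$ seller–epoch pairs, and their values of $\nu$ sum to at most $N$. By Cauchy–Schwarz, the expected number of valuable items bought in the stage is at most
$$s\sqrt{2ndN/k}\le2N\sqrt{2\beta/(dk)}=o(B).$$
Every other purchase in stage $h$ yields $v_{min}$ and costs more than $\kappa^{-h-1}$. So condition (b) holds with $\xi=o(B)$. As $D\to\infty$, we have $\kappa\to1$ and $D(1-1/\kappa)\to\ln(1/c_{min})$. For $\alpha>\alpha_0$, Lemma 1 with a large fixed $D$ gives $\mathcal R_\alpha=\Omega(B)$.

*The parameters.* Take
$$k=\min\Big\{K',\Big\lfloor\frac T{2(D+1)\beta}\Big\rfloor\Big\},\qquad d=\min\Big\{\lceil\beta\rceil,\Big\lfloor\frac{\ln K'}{\ln k}\Big\rfloor\Big\}.$$
Then $k\to\infty$, and the first two conditions of (7) hold. For the third, there are three cases:

- If $k=K'$, then $dk/\beta\ge K'/\beta$.
- If $d=\lceil\beta\rceil$, then $dk/\beta\ge k$.
- Otherwise, $dk/\beta=\Omega\big(T\ln K/(\beta^2\ln T)\big)$.

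All three bounds tend to infinity. $\square$

Theorems 1–4 together answer our question.

**Corollary 1.** *Let $\theta\ge e$. In a large market, the largest attainable ratio is*
$$\begin{cases}\alpha^*&\text{if }\ b=\omega\big(\min\{K\ln T,\sqrt{T\ln K}\}\big),\\[2pt] \alpha_0&\text{if }\ b=o\big(\min\{K,\sqrt{T\ln K/\ln T}\}\big).\end{cases}$$

*Proof.* If $b^2\gg TL$, then $(n^2TNL)^{1/3}=o(B)$, and $nL=o(B)$ because $T\gg b$. If $b\gg K\ln T$, the second bound of Theorem 3 is $o(B)$. Using the better learner, the first case follows from Theorems 2 and 3. The second follows from Theorems 1 and 4. $\square$

For example, with one seller and $T=B^{3/2}$, QP attains $\alpha^*$ on grids with $\exp(o(\sqrt B))$ prices. With $T=B^3$, a grid with $\omega(B)$ prices already forces the ratio down to $\alpha_0$. Taking $K=T^T$ shows that, in every large market, the optimal ratio against the best fixed *real* price is $\alpha_0$, just as against $\mathcal A^*$.

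**Remark.** Theorem 3 of Liu et al. (2025) asserts $\alpha$-regret $\tilde O(n\sqrt B)$ against $\mathcal A^*$ with $\alpha=1/(\rho(2-c_{min}))$, for a policy that is not given the horizon. This $\alpha$ exceeds $\alpha_0$, so by Theorem 4 the assertion cannot hold as stated. For $c_{min}\le e^{-3}$, the obstruction persists even if the market never closes. Indeed, appending items of cost $1$ and value $v_{min}$ after the cut adds at most $v_{min}B$ to the buyer's reward.

### Extension to Other Feedback Models

By Theorem 4, revealing costs does not move the threshold beyond logarithmic factors. Revealing the values of rejected items does.

**Corollary 2.** *Let $\theta\ge e$, and suppose that all costs and values are revealed after each round. The largest attainable ratio is $\alpha^*$ if $b=\omega(\ln K)$, and $\alpha_0$ if $b=o(\ln K)$.*

*Proof.* For the first claim, let each learner draw from $P_t(p)\propto\prod_{t'<t}(1+\eta g_{t'}(p))$. For $\eta\le\frac12$ and payoffs in $[-1,1]$, this rule satisfies, on every prefix,
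$$\sum_t\big(g_t(p)-\langle P_t,g_t\rangle\big)\le L/\eta+\eta\sum_tg_t(p)^2$$
(Cesa-Bianchi, Mansour, and Stoltz 2007). The benchmark buys at most $N$ items through round $t^*$. With $\eta=\sqrt{nL/N}$, Lemma 4 therefore applies with $R=2\sqrt{nNL}=o(B)$. Theorem 2 gives optimality.

For the second claim, use the proof of Theorem 4 with $d=\lceil\beta\rceil$ and the largest $k$ satisfying the first two conditions of (7). Then $k\to\infty$ and $s=1$. Each block is a single round, so the true and reference runs agree through the offer in block $U$, even under full feedback. Theorem 1 gives attainability. $\square$

Our learner also applies without a budget. In the repeated first-price auction of Cesa-Bianchi et al. (2024), a bid $p$ earns $(V_t-p)\mathbb I\{p\ge M_t\}$, where $p,V_t,M_t\in[0,1]$. Under bandit feedback, $M_t$ is hidden and $V_t$ is seen only on winning. An oblivious adversary is *$\sigma$-smooth* if each pair $(V_t,M_t)$ has density at most $1/\sigma$.

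**Corollary 3.** *Under bandit feedback, the regret against any set of $K\ge2$ bids is $O(T^{2/3}\ln^{1/3}K)$ for every oblivious adversary. For a $\sigma$-smooth adversary with known $\sigma$, the expected regret against each bid in $[0,1]$ is $O(T^{2/3}\ln^{1/3}(T/\sigma))$.*

*Proof.* Run the quantile learner on the given bids with $u_t(p)=V_t\mathbb I\{p\ge M_t\}$, $y_t(p)=p\,\mathbb I\{p\ge M_t\}$, $n=1$ and $N=T$. The proofs of Lemmas 2 and 3 do not need a null price, so the regret is at most $12(T^2L)^{1/3}+4L$. The first term dominates when $L\le T$. Otherwise the trivial bound $2T$ suffices.

Under smoothness, rounding a bid to a grid of mesh $\delta$ loses at most $\delta+\delta/\sigma$ per round in expectation. Take $\delta=1/\lceil T/\sigma\rceil$. $\square$

The first bound improves on $O(\sqrt{KT})$ once $K\gg T^{1/3}\ln^{2/3}T$. The second replaces the power of $1/\sigma$ incurred by the uniform-grid bandit reduction of Cesa-Bianchi et al. with a logarithm. Their lower bound shows that the exponent $2/3$ is optimal.

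## 5 Conclusion

Whether the best fixed price can be learned depends on how the budget per seller compares with $\min\{K,\sqrt{T\ln K}\}$. Above this threshold, semi-bandit feedback gives the same ratio as seeing each item before pricing it. Below it, no policy has a better guarantee than one random price.

We have located the threshold only up to a factor $\ln T$, or $\sqrt{\ln T}$ for fine grids. We have not determined the ratio inside that window or the exact order of the $\alpha^*$-regret above it. Attaining $\alpha^*$ when $\rho/c_{min}<e$ also remains open.
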